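# Task Descriptors Must Nearly Identify the Input Mean to Improve the Rate of Linear Transformers with a Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang & Ge (2024) showed that one linear self-attention layer learns mean-varying linear regressions in-context when the prompt contains the input mean as a task descriptor. We determine how far this benefit extends to deeper models and weaker descriptors. We consider noiseless labels, a fixed dimension $d$, and $L$ linear self-attention layers of arbitrary width, with a masked query and a constant bias coordinate. Let $D=(3^L-1)/2$.

With $n$ examples, the exact mean gives optimal loss $\Theta(n^{-D})$. Our main result is that every fixed descriptor that leaves more than $(D+1)^d$ candidates for the mean gives $\Theta(n^{-\lfloor D/2\rfloor})$, the rate of the bias coordinate alone. This covers every quantization of the mean and every smooth descriptor with fewer than $d$ coordinates.

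For $d\ge2$ we also determine, up to constants, the optimal loss when the mean is observed with Gaussian noise. Finally, if both the descriptor and the bias are removed, the loss has a positive floor at every depth, and we find the asymptotics of its logarithm.

## 1. Introduction

Transformers can solve a new task from the contents of a prompt, an ability known as in-context learning (ICL) (Brown et al., 2020). Linear regression is the standard model for studying it (Garg et al., 2022). In this model, a linear self-attention (LSA) layer can perform a step of preconditioned gradient descent, and training finds such a solution (Von Oswald et al., 2023; Ahn et al., 2023; Zhang et al., 2024).

Prompts also contain descriptions of the task. To model them, Huang & Ge (2024) let the input mean $\mu$ change from prompt to prompt and attached $\mu$ to every token. They proved that, with infinitely many examples, a trained LSA layer subtracts $\mu$ from its keys and reaches zero loss. The conference version (Huang & Ge, 2025) extends the one-layer analysis to finitely many examples.

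Their descriptor plays an unusual role. The labels are noiseless, so $d$ examples already determine the answer, and the descriptor can only save computation. In contrast, Chang et al. (2025) and Nguyen et al. (2026) study prompts that carry information about the regression vector.

Their descriptor is also perfect, since it specifies the input distribution exactly. It is natural to expect that an approximate or partial description would keep part of the improvement in the rate. We show that this is false, and that the correct comparison is with a bias coordinate, which is the same for every task. Table 1 gives the optimal rates.

| Attached to each token | $L=1$ | $L=2$ | $L=3$ | General $L$ |
|---|---|---|---|---|
| Nothing | $1$ | $1$ | $1$ | $1$ |
| Bias | $1$ | $n^{-2}$ | $n^{-6}$ | $n^{-\lfloor D/2\rfloor}$ |
| Bias and any fixed descriptor leaving infinitely many candidates | $1$ | $n^{-2}$ | $n^{-6}$ | $n^{-\lfloor D/2\rfloor}$ |
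| Bias and exact mean | $n^{-1}$ | $n^{-4}$ | $n^{-13}$ | $n^{-D}$ |

*Table 1.* Order of the optimal loss of masked $L$-layer LSA as $n\to\infty$, for noiseless labels and fixed $d$ and $L$. Here $D=(3^L-1)/2$.

The closest lower bounds concern prompts without descriptors. Gatmiry et al. (2024) bound the polynomial degree of a deep Transformer to show that its depth must grow logarithmically with the condition number. We borrow the idea of bounding the degree from them. Barnfield et al. (2026) show that one attention layer fails when the covariance has a random rank-one spike. Our upper bounds are truncated Neumann series, in the spirit of earlier simulations of iterative solvers (Ahn et al., 2023; Fu et al., 2024).

Degree counting alone gives only the exponent $D$. Our main contribution is the third row of Table 1, where the descriptor is arbitrary and the exponent is halved. Its proof continues the set of well-solved tasks to complex means and finds two conjugate tasks whose average has singular moments.

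## 2. Setup: Mean-Varying Linear Regressions with General Descriptors

We use the data model of Huang & Ge (2024). Fix a positive definite matrix $\Lambda\in\mathbb R^{d\times d}$.

**Input sequence.**

1. Draw $\mu\sim\mathcal N(0,I_d)$.
2. Draw a descriptor $z\in\mathbb R^r$ from a distribution that depends only on $\mu$. Any dimension $r$ and any deterministic or randomized encoding are allowed.
3. Independently draw $w\sim\mathcal N(0,I_d)$ and $x_1,\dots,x_n,x_q\sim\mathcal N(\mu,\Lambda)$. Set $y_i=w^\top x_i$.

**Definition 2.1.** A descriptor *leaves $M$ candidates* if, with positive probability, the support of the conditional law of $\mu$ given $z$ contains at least $M$ points.

**Embedding matrix.** The tokens $e_1,\dots,e_n,e_q$ are the columns of

$$E=\begin{pmatrix}1&\cdots&1&1\\ z&\cdots&z&z\\ x_1&\cdots&x_n&x_q\\ y_1&\cdots&y_n&0\end{pmatrix}.\tag{1}$$

The first row is the bias. The *bare* embedding omits both the bias and $z$. The model may append any number of zero rows as working space.

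**Model architecture.** A layer updates every token $e$ by

$$e\leftarrow e+\sum_h W_h^{PV}\Big(\frac1n\sum_{i=1}^n e_ie_i^\top\Big)W_h^{KQ}e.\tag{2}$$

As in Ahn et al. (2023), the query is masked, meaning that no token attends to it. Each of the $L$ layers has its own weights and any number of heads. The prediction $\hat y$ is the final label entry of the query.

**Optimal loss.** Define

$$\mathcal R_n(L,z)=\inf\ \tfrac12\,\mathbb E\big[(\hat y-w^\top x_q)^2\big].$$

The infimum is over all widths, numbers of heads and weights, separately for each $n$. Lower bounds on it therefore apply to every training procedure. We write $\mathcal R_n^{\rm bare}(L)$ for the same quantity with the bare embedding. Throughout,

$$D=\frac{3^L-1}{2},\qquad K=\Big\lfloor\frac D2\Big\rfloor,$$

$$m=\frac1n\sum_i x_i,\qquad S=\frac1n\sum_i x_ix_i^\top,\qquad \hat\Lambda=S-mm^\top.$$

## 3. Descriptors That Leave Many Candidates Do Not Improve the Rate

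**Theorem 3.1 (Main result).** *Fix $d\ge1$, $L\ge1$, $\Lambda$, and a descriptor $z$ that does not depend on $n$. As $n\to\infty$, the following hold.*

*(a) We have $\mathcal R_n(L,z)=O(n^{-K})$ and $\mathcal R_n(L,z)=\Omega(n^{-D})$. If $z=\mu$, then $\mathcal R_n(L,z)=\Theta(n^{-D})$.*

*(b) If $z$ leaves $M$ candidates, then*

$$\mathcal R_n(L,z)=\Omega(n^{-k}),\qquad k=K+\Big\lfloor\frac{D+1}{M^{1/d}}\Big\rfloor.$$

*In particular, if $M>(D+1)^d$, then $\mathcal R_n(L,z)=\Theta(n^{-K})$.*

The constants in (b) may depend on the descriptor. For Gaussian noise we can make this dependence explicit, and the accuracy may then vary with $n$.

**Theorem 3.2 (Noisy descriptors).** *Let $d\ge2$ and $z=\mu+\varepsilon g$, where $g\sim\mathcal N(0,I_d)$ is independent noise. Put $\delta=\varepsilon^2+1/n$. For all $n\ge n_0$ and $\varepsilon\in[0,1]$,*

$$\mathcal R_n(L,z)=\Theta\Big(\min\big\{\delta^D,\ n^{-K}\delta^{D-2K}\big\}\Big).$$

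*Here $n_0$ and the constants depend only on $d$, $L$ and $\Lambda$.*

When $L$ is even, $D=2K$. In that case a descriptor with $\varepsilon\ge n^{-1/4}$ improves the loss by at most a constant factor, and the full rate $n^{-D}$ requires $\varepsilon=O(n^{-1/2})$.

The baseline of Huang & Ge has no bias. Against that baseline, their separation persists at every depth, although it shrinks doubly exponentially.

**Theorem 3.3 (Bare prompts).** *Let $\lambda=\lambda_{\min}(\Lambda)$. For every $L$, we have $\liminf_n\mathcal R_n^{\rm bare}(L)>0$. As $L\to\infty$ with $d$ and $\Lambda$ fixed, both $\liminf_n\mathcal R_n^{\rm bare}(L)$ and $\limsup_n\mathcal R_n^{\rm bare}(L)$ have the form*

$$\exp\Big(-(2+o(1))\sqrt{\lambda\,3^L}\Big).$$

*Remark 3.4.* The lower bounds in Theorems 3.1 and 3.2 hold for the larger class of predictors in Lemma A.2. They therefore cover the unmasked architecture of Huang & Ge, descriptors placed in separate prefix tokens, and arbitrary preprocessing of $(z,x_q)$. Our upper bounds use the mask.

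**Two ways to standardize.** We now explain where the factor of two comes from. A model can center its keys at the descriptor or at the sample mean. The corresponding gradient steps leave the error matrices

$$N_z=I-(S-mz^\top)\Lambda^{-1},\qquad N_c=I-(S-mm^\top)\Lambda^{-1}.\tag{3}$$

For $z=\mu$, both have size $n^{-1/2}$, and $w^\top(I-N_z)x_q$ is the predictor of Huang & Ge (2024).

An $L$-layer model computes polynomials of degree $D$ in the second moments of the tokens. The matrix $mz^\top$ is one of these moments, whereas $mm^\top$ is a product of two. The model can therefore afford $D$ factors $N_z$ but only $K$ factors $N_c$. Theorem 3.1(b) says that no other algorithm improves on $K$ unless the descriptor narrows the mean down to boundedly many values.

## 4. Examples

**Quantized and short descriptors.** A descriptor with countably many values leaves infinitely many candidates, because the law of $\mu$ has no atoms.

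So does any $C^1$ function of $\mu$ with fewer than $d$ outputs. Near a point where its Jacobian has maximal rank, the constant rank theorem turns it into a coordinate projection. By Fubini's theorem, a set that meets each fiber in finitely many points has measure zero there.

All these descriptors have rate $\Theta(n^{-K})$. For instance, revealing $d-1$ coordinates of $\mu$ exactly gives the same exponent as revealing none.

**A small ambiguity can be tolerated.** The hypothesis $M>(D+1)^d$ cannot be replaced by $M\ge2$. Let $L\ge2$ and $\Sigma=\Lambda+\mu\mu^\top$, and consider

$$\hat y=(Sw)^\top\Sigma^{-1}\sum_{j=0}^{D-2}(I-S\Sigma^{-1})^jx_q.$$

The row vector multiplying $x_q$ has degree $D-1$ in $(S,Sw)$. Let $z$ list its coefficients. This descriptor does not distinguish $\mu$ from $-\mu$.

Each coordinate of $z$ is itself a second moment of (1), so Lemma A.1(b) implements $\hat y$ with $L$ layers. The error is $w^\top(I-S\Sigma^{-1})^{D-1}x_q$. Hence the loss is $O(n^{-(D-1)})$, and $D-1>K$.

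**One more layer beats every descriptor.** Adding a layer replaces $D$ by $3D+1$, and $\lfloor(3D+1)/2\rfloor>D$. By Theorem 3.1(a), $L+1$ layers with only a bias have a strictly better rate than $L$ layers with any descriptor.

## 5. Conclusions and Limitations

For linear Transformers with a bias, the exact mean raises the convergence exponent from $\lfloor D/2\rfloor$ to $D$. No descriptor does better, and a fixed descriptor that leaves many candidates keeps none of this gain.

Our results concern the best possible weights. We do not prove that training finds them, and we report no experiments. We assume linear attention, noiseless labels and a fixed dimension. For $1<M\le(D+1)^d$, we do not claim that the exponent in Theorem 3.1(b) is optimal.

## A. Omitted proofs

### A.1. Proof Sketch

We first state six lemmas and deduce Theorem 3.1 from them. The lemmas are proved in Section A.2, and the other two theorems in Section A.3.

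Let $G=\frac1n\sum_{i\le n}e_ie_i^\top$ be the second moment matrix of the input tokens. The first lemma describes what the model computes.

**Lemma A.1.** *(a) The prediction of an $L$-layer model is $a(G)^\top e_q$ for a polynomial vector $a$ of degree at most $D$.*

*(b) Every such function with $a(0)=0$ is the prediction of an $L$-layer model.*

For the embedding (1), each entry of $G$ is affine in

$$m,\qquad S,\qquad b=Sw,\qquad \bar y=m^\top w,\qquad \kappa=w^\top Sw,\tag{4}$$

with coefficients depending on $z$. Attending to the query or to prefix tokens only adds to $G$ a matrix determined by $(z,x_q)$. The next lemma therefore applies to all the models in Remark 3.4.

**Lemma A.2.** *Let $\hat y$ be a polynomial of degree at most $D$ in the quantities (4), whose coefficients are measurable functions of $(z,x_q)$. Then*

$$\mathbb E_w(\hat y-w^\top x_q)^2\ge\|\rho\|^2,\qquad \rho=x_q-S\alpha-m\beta.\tag{5}$$

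*Here the vector $\alpha$ and the scalar $\beta$ are polynomials of degree at most $D-1$ in $(m,S)$, with coefficients depending on $(z,x_q)$. For the model (2) with the bare embedding, $\rho=(I-SP(S))x_q$ for a polynomial matrix $P$ of degree at most $D-1$.*

Since the weights may depend on $n$, we need to control polynomials uniformly. Let $\|f\|$ denote the Euclidean norm of the coefficients of $f$.

**Lemma A.3.** *Suppose $\zeta_n$ converges in distribution to a random vector with a density. Among polynomials of a given bounded degree:*

*(a) there are $c>0$ and $n_0$ such that $\mathbb Ef(\zeta_n)^2\ge c\|f\|^2$ for all $f$ and all $n\ge n_0$;*

*(b) if $f_n(\zeta_n)$ is bounded in probability, then $\|f_n\|$ is bounded.*

Now regard $m$ and the symmetric matrix $S$ as free variables. The population moments of a task $p$ are

$$X_p=(p,\ \Lambda+pp^\top),$$

and we use the same formula for $p\in\mathbb C^d$. Let $\mathcal A$ be the affine space of real polynomial matrices

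$$R(m,S)=I-SP(m,S)-m\beta(m,S)^\top,$$

where the matrix $P$ and the vector $\beta$ have degree at most $D-1$. Every $R\in\mathcal A$ satisfies

$$Sa=0\ \text{ and }\ m^\top a=0\quad\Longrightarrow\quad a^\top R(m,S)=a^\top.\tag{6}$$

We say that a polynomial *vanishes to order $j$* at a point if all its derivatives of order less than $j$ are zero there. A fast rate forces vanishing to high order.

**Lemma A.4.** *Suppose $z$ leaves $M$ candidates and $\liminf_n n^k\mathcal R_n(L,z)=0$ for an integer $k\ge0$. Then some $R\in\mathcal A$ vanishes to order $k+1$ at $X_{\mu_1},\dots,X_{\mu_M}$, for distinct $\mu_1,\dots,\mu_M\in\mathbb R^d$.*

Write $\langle p,p'\rangle=p^\top\Lambda^{-1}p'$, extended bilinearly to $\mathbb C^d$. The following geometric fact lets us handle arbitrary descriptors.

**Lemma A.5.** *Every irreducible algebraic curve in $\mathbb C^d$ that contains a real point also contains a point $u+iv$, with $u,v\in\mathbb R^d$, such that $\langle v,v\rangle=1$ and $\langle u,v\rangle=0$.*

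It leads to our main lemma.

**Lemma A.6.** *Let $j\ge1$. If $R\in\mathcal A$ vanishes to order $K+j$ at $X_{\mu_1},\dots,X_{\mu_M}$ for distinct real $\mu_1,\dots,\mu_M$, then $Mj^d\le(D+1)^d$.*

*Proof of Theorem 3.1.* For the upper bounds, take $N_1,\dots,N_t\in\{N_z,N_c\}$ and predict

$$\hat y=w^\top(I-N_1\cdots N_t)x_q=\sum_{j=1}^t w^\top(I-N_j)N_{j+1}\cdots N_t\,x_q.\tag{7}$$

We have

$$w^\top(I-N_z)=(b-\bar yz)^\top\Lambda^{-1},\qquad w^\top(I-N_c)=(b-\bar ym)^\top\Lambda^{-1}.$$

The quantities $m$, $S$, $b$, $\bar y$, $mz^\top$ and $\bar yz$ are blocks of $G$. Thus each factor $N_z$ costs one degree in $G$, and each factor $N_c$ costs two. Lemma A.1(b) implements (7) whenever the total cost is at most $D$.

The loss of (7) is $\frac12\mathbb E\|N_1\cdots N_tx_q\|^2$. Every $L^p$ norm of $N_c=I-\hat\Lambda\Lambda^{-1}$, for finite $p$, is $O(n^{-1/2})$. If $z=\mu+\varepsilon g$, every such norm of

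$$N_z=N_c-m(m-z)^\top\Lambda^{-1}$$

is $O(\sqrt\delta)$. By Hölder's inequality, the products $N_c^K$, $N_z^D$ and $N_z^{D-2K}N_c^K$ give the respective losses

$$O(n^{-K}),\qquad O(\delta^D),\qquad O(n^{-K}\delta^{D-2K}).\tag{8}$$

The first does not use $z$. The second is $O(n^{-D})$ when $z=\mu$.

For the lower bound in (a), suppose $\liminf_n n^D\mathcal R_n=0$. Lemma A.4 with $M=1$ gives $R\in\mathcal A$ that vanishes to order $D+1$ at a point. Then $R\equiv0$, which contradicts $R(0,0)=I$.

For (b), suppose $\liminf_n n^k\mathcal R_n=0$. Lemmas A.4 and A.6 give $Mj^d\le(D+1)^d$ for $j=k+1-K$. This is impossible because $j>(D+1)M^{-1/d}$. □

### A.2. Proofs of the Lemmas

*Proof of Lemma A.1.* Put $D_l=(3^l-1)/2$, so that $D_0=0$ and $D_{l+1}=3D_l+1$.

(a) Suppose the first $l$ layers map each input token $e$ to $A_l(G)e$, where $\deg A_l\le D_l$. By (2),

$$A_{l+1}=A_l+\sum_hW_h^{PV}A_lGA_l^\top W_h^{KQ}A_l,$$

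which has degree at most $D_{l+1}$.

(b) Write $e[s]$ for coordinate $s$ of an input token. We arrange that after layer $l$ there is a row holding $f(G)e[s]$ for every $s$ and every monomial $f$ of degree at most $D_l$. The input rows do this for $l=0$.

A nonconstant monomial of degree at most $D_{l+1}$ factors as $f=f_1f_2f_3G_{s's''}$, with $\deg f_i\le D_l$. The second moment of the rows $f_1e[s']$ and $f_2e[s'']$ is $f_1f_2G_{s's''}$. A head whose two matrices each have one nonzero entry multiplies this moment by the row $f_3e[s]$ and writes the result in an unused row. This completes the induction.

In the last layer, we instead write the desired linear combination of these terms in the label row. Its query entry was zero until then. □

*Proof of Lemma A.2.* The vector $w$ is independent of the inputs and of $z$, and its coordinates are orthonormal in $L^2$. Bessel's inequality and Gaussian integration by parts give

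$$\mathbb E_w(\hat y-w^\top x_q)^2\ge\|x_q-\mathbb E_w[\hat yw]\|^2=\|x_q-\mathbb E_w\nabla_w\hat y\|^2.$$

By the chain rule,

$$\nabla_w\hat y=S(\nabla_b\hat y+2w\,\partial_\kappa\hat y)+m\,\partial_{\bar y}\hat y.$$

Each partial derivative on the right has degree at most $D-1$ in the quantities (4). For fixed $w$, these quantities are linear in $(m,S)$. Taking the expectation over $w$ proves (5).

For the bare embedding, $\hat y$ is linear in $x_q$ and does not involve $m$ or $\bar y$. This gives the last claim. □

*Proof of Lemma A.3.* If either statement fails, normalizing gives a subsequence of polynomials with $\|f_n\|=1$ and $f_n(\zeta_n)\to0$ in probability. Along a further subsequence, $f_n\to f\ne0$. Let $\zeta$ be the limit of $\zeta_n$. Then $f_n(\zeta_n)\to f(\zeta)$ in distribution, so $f(\zeta)=0$ almost surely. This is impossible because the zero set of $f$ has Lebesgue measure zero. □

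*Proof of Lemma A.4.* Along a subsequence, choose predictors with loss $o(n^{-k})$, and let $\rho_n$ be given by Lemma A.2. Along a further subsequence,

$$n^k\,\mathbb E\big[\|\rho_n\|^2\mid z,x_q,\mu\big]\to0\quad\text{almost surely}.\tag{9}$$

Given $(z,\mu)$, the query has a positive density on $\mathbb R^d$. By Fubini's theorem, we can fix a value of $z$ and a basis $x^{(1)},\dots,x^{(d)}$ with two properties:

- The conditional law $\pi$ of $\mu$ given $z$ has at least $M$ points in its support.
- For $\pi$-almost every $\mu$, the limit (9) holds for each query $x_q=x^{(s)}$.

A set of full $\pi$-measure is dense in the support of $\pi$. We can therefore choose distinct $\mu_1,\dots,\mu_M$ at which all $d$ limits hold. Define

$$R_n=\big[\rho_n(\cdot\,;z,x^{(1)}),\dots,\rho_n(\cdot\,;z,x^{(d)})\big]\,\big[x^{(1)},\dots,x^{(d)}\big]^{-1}.$$

By (5), $R_n\in\mathcal A$. Given $\mu$, the examples are independent of $(z,x_q)$. Hence $n^k\,\mathbb E\|R_n(m,S)\|_F^2\to0$ when the examples are drawn from any of the tasks $\mu_i$.

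Under task $\mu_i$, the vector $\zeta_n=\sqrt n\,((m,S)-X_{\mu_i})$ converges to a Gaussian. This Gaussian is nondegenerate, since a nonconstant polynomial of $x_1$ has positive variance. Apply Lemma A.3(a) to the entries of

$$\zeta\mapsto R_n(X_{\mu_i}+\zeta/\sqrt n).$$

Its coefficients of degree $j$ are $n^{-j/2}$ times the Taylor coefficients of $R_n$ at $X_{\mu_i}$. So all Taylor coefficients of order at most $k$ tend to zero.

Finally, consider the map that sends $R\in\mathcal A$ to these Taylor coefficients at all $M$ points. Its image is a finite-dimensional affine space, and is therefore closed. We have shown that zero is in its closure, so zero is attained. □

*Proof of Lemma A.5.* Let $\Gamma$ be the curve. We use two standard facts: $\Gamma$ is unbounded, and it is the image of a connected Riemann surface, its normalization, under a holomorphic map $\psi$. On $\Gamma$ consider

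$$f(u+iv)=\langle u+iv,u+iv\rangle=\langle u,u\rangle-\langle v,v\rangle+2i\langle u,v\rangle.$$

Suppose first that $f$ is constant. The constant is real because $\Gamma$ has a real point. Thus $\langle u,v\rangle=0$ on $\Gamma$, and $\langle u,u\rangle-\langle v,v\rangle$ is constant. Since $\Gamma$ is unbounded, so is $\langle v,v\rangle$. This function is zero at the real point, so by connectedness it takes the value $1$.

Suppose now that $f$ is not constant. The set

$$B=\{u+iv\in\Gamma:\ \langle u,v\rangle=0,\ \langle v,v\rangle\le1\}$$

is closed and nonempty. On $B$, the function $f$ is real and at least $\langle u,u\rangle-1$. It therefore attains its minimum over $B$ at some point $\psi(t_0)$.

If $\langle v,v\rangle<1$ at this point, the same holds on $\psi(U)$ for a neighborhood $U$ of $t_0$. By the open mapping theorem, $f(\psi(U))$ contains a real number below the minimum. The corresponding point lies in $B$, a contradiction. Hence $\langle v,v\rangle=1$ at the minimizer. □

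*Proof of Lemma A.6.* Homogenize $R$ by setting $\tilde R(t,m,S)=t^DR(m/t,S/t)$. Take all partial derivatives of order $K$ of its entries, and substitute $(t,m,S)=(1,X_p)$. This gives a family $\mathcal F$ of real polynomials in $p$, of degree at most $2(D-K)\le D+1$. Each of them vanishes to order $j$ at every $\mu_i$.

Let $Z\subset\mathbb C^d$ be the common zero set of $\mathcal F$. It is closed under complex conjugation. For $p\in Z$, Euler's identity shows that the lower-order derivatives of $\tilde R$ also vanish at $(1,X_p)$. So $R$ vanishes to order $K+1$ at $X_p$.

**Claim 1.** *Every real point of $Z$ is isolated in $Z$.*

Otherwise, $Z$ contains an irreducible curve through a real point. Lemma A.5 then gives $p=u+iv\in Z$ with $\langle v,v\rangle=1$ and $\langle u,v\rangle=0$.

We use a classical observation about secant lines (see, e.g., Sidman & Sullivant, 2009). On the line through the distinct points $X_p$ and $X_{\bar p}$, each entry of $R$ has at least $2(K+1)>D$ zeros, counted with multiplicity. Hence $R$ vanishes on the whole line. In particular, it vanishes at the midpoint

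$$(m,S)=(u,\ \Lambda+uu^\top-vv^\top).$$

At this point, the nonzero vector $a=\Lambda^{-1}v$ satisfies

$$m^\top a=\langle u,v\rangle=0,\qquad Sa=v+\langle u,v\rangle u-\langle v,v\rangle v=0.$$

By (6), $a^\top R=a^\top\ne0$ there. This contradiction proves the claim.

It remains to count the isolated points. Choose $f_1,\dots,f_d$ successively from the span of $\mathcal F$. By a generic choice, $f_s$ does not vanish identically on any component of $\{f_1=\dots=f_{s-1}=0\}$ that is not contained in $Z$. Each step lowers the dimension of such components, so the common zero set of $f_1,\dots,f_d$ is the union of $Z$ and a finite set. By Claim 1, every $\mu_i$ is an isolated common zero.

We now use Bézout's inequality in the following form (Fulton, 1998, §§12.3–12.4). For $d$ polynomials on $\mathbb C^d$, the intersection multiplicities at the isolated common zeros sum to at most the product of the degrees. Moreover, each multiplicity is at least the product of the orders of vanishing at that zero. Therefore $Mj^d\le(D+1)^d$. □

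### A.3. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* The upper bound is (8). In the lower bound, all constants depend only on $d$, $L$ and $\Lambda$.

**Conditioning.** Let $A=((1+\varepsilon^2)I+\varepsilon^2\Lambda^{-1})^{-1}$. Given $(z,x_q)$,

$$\mu\sim\mathcal N(\mu_0,\varepsilon^2A),\qquad \mu_0=A(z+\varepsilon^2\Lambda^{-1}x_q).$$

The sample mean and sample covariance of Gaussian data are independent. Conditionally on $(z,x_q)$, we can therefore write

$$m=\mu_0+Q\gamma,\qquad S=\Lambda+mm^\top+\xi_n/\sqrt n,\tag{10}$$

where $Q^2=\varepsilon^2A+\Lambda/n\succeq c\delta I$. Here $\gamma\sim\mathcal N(0,I_d)$ is independent of $\xi_n=\sqrt n(\hat\Lambda-\Lambda)$. The law of $(\gamma,\xi_n)$ does not depend on $(\varepsilon,z,x_q)$, and it converges to a nondegenerate Gaussian.

Substituting (10) into $\rho$ gives a polynomial $\phi(\gamma,\xi)$ of degree at most $2D$. Put $\eta^2=\mathbb E[\|\rho\|^2\mid z,x_q]$. By Lemma A.3(a), the coefficients of $\phi$ are bounded by $C\eta$ for $n\ge n_0$.

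**Choosing a direction.** Consider the event

$$\langle\mu_0,x_q\rangle>\langle\mu_0,\mu_0\rangle>1.\tag{11}$$

For every $\varepsilon\in[0,1]$, the pair $(\mu_0,x_q)$ is a nondegenerate centered Gaussian, and its covariance is continuous in $\varepsilon$. So (11) has probability at least some $c>0$, uniformly in $\varepsilon$.

Since $d\ge2$, there is a real vector $u$ with $\langle u,u\rangle=1$ and $\langle u,\mu_0\rangle=0$. On the event (11), define

$$v_\pm=-\frac{\mu_0}{\langle\mu_0,\mu_0\rangle}\pm\Big(1-\frac1{\langle\mu_0,\mu_0\rangle}\Big)^{1/2}u.$$

Then $\langle v_++v_-,x_q\rangle<-2$. Hence one of the two vectors, which we call $v$, satisfies

$$\langle v,v\rangle=1,\qquad\langle v,\mu_0\rangle=-1,\qquad|\langle v,x_q\rangle|\ge1.$$

**Restricting to a tangent line.** Let

$$m(s)=\mu_0+sv,\qquad S(s)=\Lambda+\mu_0\mu_0^\top+s(\mu_0v^\top+v\mu_0^\top).$$

The vector $a=\Lambda^{-1}v$ satisfies $m(1)^\top a=0$ and $S(1)a=v-\mu_0+\mu_0-v=0$. By (5),

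$$|a^\top\rho(m(1),S(1))|=|\langle v,x_q\rangle|\ge1.\tag{12}$$

On the other hand, $S(s)=\Lambda+m(s)m(s)^\top-s^2vv^\top$, so

$$\rho(m(s),S(s))=\phi\big(sQ^{-1}v,\ -s^2\sqrt n\,vv^\top\big).$$

A monomial of $\phi$ with degree $i$ in $\gamma$ and degree $j$ in $\xi$ contributes only to $s^{i+2j}$. The left side has degree at most $D$ in $s$, so the terms with $i+2j>D$ cancel. Setting $s=1$ and using (12) and $\delta\le2$, we get

$$1\le C\eta^2\max_{i+2j\le D}\delta^{-i}n^j\le C'\eta^2\max_{0\le j\le K}\delta^{2j-D}n^j.$$

The last sequence is geometric in $j$, so its maximum is at $j=0$ or $j=K$. Thus $\eta^2\ge c\min\{\delta^D,n^{-K}\delta^{D-2K}\}$ on the event (11). Taking expectations finishes the proof. □

*Proof of Theorem 3.3.* Both bounds use classical properties of orthogonal polynomials (Szegő, 1975, Chapters 3 and 5).

**Lower bound.** Choose models whose losses tend to $r_L=\liminf_n\mathcal R_n^{\rm bare}(L)$ along a subsequence. We have $\mathbb E[x_qx_q^\top\mid\mu,S]\succeq\lambda I$. By Lemma A.2, these losses are at least

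$$\frac\lambda2\,\mathbb E\|I-SP_n(S)\|_F^2.$$

Since $S\succeq\hat\Lambda\to\Lambda$ in probability, $P_n(S)$ is bounded in probability.

Substitute $S=\Lambda+mm^\top+\xi_n/\sqrt n$ to write $P_n(S)=\phi_n(m,\xi_n)$, where $\deg\phi_n\le2D-2$. The pair $(m,\xi_n)$ converges to a pair $(\mu,\xi)$ of independent nondegenerate Gaussians. By Lemma A.3(b), $\phi_n$ converges to some $\phi$ along a further subsequence. Fatou's lemma and Jensen's inequality give

$$r_L\ge\frac\lambda2\,\mathbb E\|F(\mu)\|_F^2,\qquad F(\mu)=I-(\Lambda+\mu\mu^\top)\,\mathbb E_\xi\phi(\mu,\xi).$$

Let $u$ be a unit eigenvector of $\Lambda$ with eigenvalue $\lambda$. The polynomial $f=u^\top Fu$ has degree at most $2D$. It satisfies $f(i\sqrt\lambda\,u)=1$, because $u^\top(\Lambda-\lambda uu^\top)=0$.

Let $h_\alpha$ be the orthonormal Hermite polynomials for $\mathcal N(0,I_d)$. Mehler's formula gives, for $t>0$ and $y\in\mathbb R^d$,

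$$\sum_\alpha e^{-t|\alpha|}|h_\alpha(iy)|^2=(1-e^{-2t})^{-d/2}\exp\Big(\frac{\|y\|^2}{e^t-1}\Big).$$

Expanding $f$ in this basis and applying the Cauchy–Schwarz inequality, we get

$$1\le\mathbb Ef(\mu)^2\sum_{|\alpha|\le2D}|h_\alpha(i\sqrt\lambda\,u)|^2\le\mathbb Ef(\mu)^2\,(1-e^{-2t})^{-d/2}e^{2Dt+\lambda/t}.$$

The choice $t=\sqrt{\lambda/(2D)}$ yields

$$r_L\ge\frac\lambda2\Big(1-e^{-\sqrt{2\lambda/D}}\Big)^{d/2}e^{-2\sqrt{2\lambda D}}>0.$$

Since $2D=3^L-1$, this is the required lower bound.

**Upper bound.** Fix $0<\theta<\lambda/2$ and put $J=D-1$. Let $\ell_J$ be the Laguerre polynomial of degree $J$, and define

$$g(\nu)=\frac{\ell_J(\theta\nu)}{\ell_J(-\theta)},\qquad p(s)=(1-s)\,g(s-1).$$

Since $p(0)=1$, we can write $1-p(s)=s\tilde p(s)$ with $\deg\tilde p\le D-1$. By Lemma A.1(b), a bare model computes

$$\hat y=b^\top\Lambda^{-1}\tilde p(S\Lambda^{-1})x_q=w^\top\big(I-p(S\Lambda^{-1})\big)x_q.$$

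As $n\to\infty$, all finite moments of $S-\Lambda-\mu\mu^\top$ tend to zero. With $\nu=\langle\mu,\mu\rangle$, we have

$$p(I+\mu\mu^\top\Lambda^{-1})=-g(\nu)\,\mu\mu^\top\Lambda^{-1}.$$

The loss therefore tends to

$$\tfrac12\,\mathbb E\big[g(\nu)^2\|\mu\|^2(\nu+\nu^2)\big].$$

Now $\|\mu\|^2\le\|\Lambda\|\nu$, and the density of $\nu$ is at most $C\nu^{d/2-1}e^{-\lambda\nu/2}$. So for a constant $C_\theta$ independent of $L$, the limiting loss is at most

$$C_\theta\int_0^\infty g(\nu)^2\,\theta e^{-\theta\nu}\,d\nu=\frac{C_\theta}{\ell_J(-\theta)^2}.$$

Finally, $\ell_J(-\theta)=\sum_j\binom Jj\theta^j/j!$. Keeping the term $j=\lfloor\sqrt{J\theta}\rfloor$ and using Stirling's formula gives

$$\ell_J(-\theta)\ge\exp\big((2-o(1))\sqrt{J\theta}\big).$$

The limiting loss is thus at most $\exp(-(4-o(1))\sqrt{D\theta})$. Letting $\theta\uparrow\lambda/2$ gives the exponent $-(2+o(1))\sqrt{\lambda\,3^L}$. □
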